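# FedAvg with Few Clients per Round: Two Learn the Representation, One Forgets It

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedAvg is known to recover the shared subspace in multi-task linear regression, provided that every round involves all clients or a number of them that grows like $\alpha^{-4}$ in the local step size $\alpha$. We determine how many are needed. With $\tau\ge2$ local updates, server step size $\eta$, and $m$ of $M$ clients sampled per round, there is a sharp threshold at
$$\frac1\tau+\eta\,\frac{M-m}{m(M-1)}=1 .$$
When the left side is below one, FedAvg with a small step size learns the representation at a linear rate. For ordinary FedAvg, two clients per round therefore suffice. When the left side is above one, FedAvg forgets the representation on an open set of highly diverse instances: $k-1$ of its $k$ feature directions become orthogonal to the truth, up to exponentially small error. With one client per round and $\tau\ge3$, the principal angle distance first falls nearly to zero and then rises nearly to one.

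## 1 Introduction

In Federated Averaging (FedAvg) [2], a server samples a cohort of clients, lets each take several gradient steps, and averages the results. Collins, Hassani, Mokhtari and Shakkottai [1] explained why its output is a good starting point for fine-tuning. If the clients' regressors share a $k$-dimensional subspace, a two-layer linear network trained with $\tau\ge2$ local updates recovers that subspace, while distributed gradient descent need not.

Their theorem requires a cohort of size $\min(M,\Omega(\alpha^{-4}\log T))$ for $T$ rounds. For a fixed population and a small step size, this means full participation. Since client sampling is unbiased, one might expect the requirement to be an artifact, with a small cohort only adding noise. This leads us to ask:

> *How many clients must be averaged in each round for local updates to learn a representation and keep it?*

For ordinary FedAvg the answer is two. Our contributions are:

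- **Learning with small cohorts.** On one side of an explicit threshold, FedAvg learns the representation at a linear rate on every diverse instance. Its singular values settle at a common level, which we compute exactly.
- **Forgetting beyond the threshold.** On the other side, that scale collapses on every instance. For nearly isotropic clients with nonzero mean, the subspace is lost too, even from an almost perfect initialization.
- **The role of averaging.** Each gradient step slightly shrinks the representation. Averaging enlarges it by the disagreement within the cohort. The threshold is where these effects cancel.

### 1.1 Related work

The closest work is [1]. We use its model, and its strategy of contracting the part of the representation outside the true subspace while controlling the singular values. Its invariant $\alpha B_t^\top B_t\approx I$ is false for small cohorts, as Theorem 1 shows. Related guarantees cover Reptile with a one-dimensional subspace [4], MAML and ANIL [5], and first-order ANIL with infinitely many tasks per step [6]. None gives a participation threshold. In optimization analyses such as [7], client sampling enters as a variance term.

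Both competing effects have precedents. Nichol, Achiam and Schulman [3] identified the term through which local updates reward gradient agreement within a task. Noise-induced drift along minimizers is studied in [8, 9], and for Local SGD with identically distributed workers in [10]. SGD noise is known to reduce rank [11, 12]. We also use the layer imbalance conserved by gradient flow [13] and the ODE method of stochastic approximation [14]. To our knowledge, the threshold, the equilibrium scale and the reversal of subspace recovery are new.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\sigma_j$ for the $j$-th largest singular value. Positive constants $c,C$ may depend on all fixed parameters, but not on $\alpha$, $t$ or the ambient dimension $d$.

## 2 Problem Formulation

Let $B_*\in\mathbb R^{d\times k}$ have orthonormal columns, and let $B_{*,\perp}$ complete them to an orthonormal basis. As in [1], client $i\in[M]$ has exact gradients of
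$$f_i(B,w)=\tfrac12|Bw-B_*w_{*,i}|^2,\qquad B\in\mathbb R^{d\times k},\ w\in\mathbb R^k .$$
Let $\bar w=\frac1M\sum_i w_{*,i}$ and $\Sigma=\frac1M\sum_i(w_{*,i}-\bar w)(w_{*,i}-\bar w)^\top$.

**FedAvg.** In round $t$ the server draws a uniform set $\mathcal I_t$ of $m<M$ clients, independently of the past. Each takes $\tau\ge2$ gradient steps of size $\alpha$ from $(B_t,w_t)$. The server then sets
$$(B_{t+1},w_{t+1})=(1-\eta)(B_t,w_t)+\frac\eta m\sum_{i\in\mathcal I_t}(B_{t,i,\tau},w_{t,i,\tau}).$$
Ordinary FedAvg has $\eta=1$, and serial Reptile [3] has $m=1$. The cohort mean $\bar w_{\mathcal I}$ of the true heads has covariance $\nu\Sigma$, where
$$\nu=\frac{M-m}{m(M-1)} .$$

**Representation learning.** We measure error by $\operatorname{dist}(B,B_*)$, the sine of the largest principal angle between the two column spaces.

## 3 Main Results

The following functions of $x$, which stands for an eigenvalue of $\alpha B^\top B$, describe one round:
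$$\varphi_s(x)=\sum_{j=0}^{s-1}(1-x)^j,\qquad r(x)=\eta x\varphi_\tau(x),\qquad \chi(x)=1-\frac{\sum_{j=0}^{\tau-1}(1-x)^{2j}}{\varphi_\tau(x)^2},$$
$$\psi(x)=\chi(x)\big(2-(1-\nu)r(x)\big)-2\eta\nu .$$
Let $J=(0,\bar x)$ be the largest such interval within $(0,3/2)$ on which $r<2$. The head is stable at these scales, and $1\in J$ whenever $\eta<2$.

**Assumption 1 (Client diversity).** $\mu^2:=\lambda_{\min}(\Sigma)>0$.

**Assumption 2 (Initialization).** The spectrum of $\alpha B_0^\top B_0$ lies in a fixed interval $[x_-,x_+]\subset J$, and $|w_0|\le\sqrt\alpha$.

**Definition 1 (Equilibrium scale).** If $1/\tau+\eta\nu<1$, let $x_*\in(0,1)$ be the unique zero of $\psi$ in $J$ (Lemma 1). For $\eta=1$ it is determined by
$$1+(1-x_*)+\dots+(1-x_*)^{\tau-1}=\frac1{1-\nu}.\tag{1}$$

**Theorem 1 (Learning).** *Suppose $1/\tau+\eta\nu<1$, Assumptions 1 and 2 hold with $x_*\in[x_-,x_+]$, and $\alpha\|B_{*,\perp}^\top B_0\|^2\le x_--E$ for a fixed $E>0$. Fix $\epsilon>0$. For all sufficiently small $\alpha$, with probability at least $1-e^{-c/\alpha^2}$, every round $t\le e^{c/\alpha^2}$ satisfies*
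$$\operatorname{dist}(B_t,B_*)\le2\exp\big(-\eta\tau\mu^2E\alpha^2t/32\big),$$
*and also $\|\alpha B_t^\top B_t-x_*I\|\le\epsilon$ if $t\ge C/\alpha^2$.*

**Two clients suffice.** Let $\eta=1$ and $m\ge2$. Then $\nu<1/2$, so the threshold condition holds for every $\tau\ge2$. If $\alpha B_0^\top B_0=x_*I$ and $\operatorname{dist}^2(B_0,B_*)\le1-E_0$, we may take $E=x_*E_0$. By (1), $x_*>1/3$ unless $m=\tau=2$, where $x_*=2/M$. Outside that case, the rate has the same order $\alpha^2\tau\mu^2E_0$ that [1] obtains with large cohorts.

At and beyond the threshold, no positive scale can be maintained.

**Proposition 1 (Collapse).** *Suppose $1/\tau+\eta\nu\ge1$ and Assumptions 1 and 2 hold. Fix $\epsilon>0$. For all sufficiently small $\alpha$, with probability at least $1-e^{-c/\alpha^2}$, some round $t\le C/\alpha^2$ has $\alpha\,\sigma_k^2(B_*^\top B_t)\le\epsilon$.*

Principal angles ignore scale, so this alone does not show that the subspace is lost. The next result does.

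**Theorem 2 (Forgetting).** *Suppose $1/\tau+\eta\nu>1$, $k\ge2$ and $d\ge2k$. Fix $x_0\in J$ and $\delta_0<1$. There is $\delta_*>0$, depending only on $k,\tau,\eta,\nu,x_0,\delta_0$, with the following property. Let Assumptions 1 and 2 hold, with*
$$\bar w\ne0,\qquad\Sigma\preceq(1+\delta_*)\mu^2I,\qquad\sigma_k(\sqrt\alpha\,B_{*,\perp}^\top B_0)\ge e^{-1/\alpha}.$$
*Assume one of the following:*

- *(a) Warm start: $\operatorname{dist}(B_0,B_*)\le\alpha^2$.*
- *(b) Cold start: $\alpha B_0^\top B_0=x_0I$, $\operatorname{dist}(B_0,B_*)\le\delta_0$, $|\bar w|\le\delta_*\mu$ and $\eta\nu\le\frac32(1-1/\tau)$.*

*Then for all sufficiently small $\alpha$, with probability at least $1-\exp(-\alpha^{-c})$, every round $\alpha^{-4}\le t\le\exp(\alpha^{-c})$ has $B_t$ of rank $k$ and*
$$|B_*^\top B_tz|\le e^{-c\alpha^2t}|B_tz|\quad\text{for all }z\perp w_t .$$
*In particular, $\operatorname{dist}(B_t,B_*)\ge1-e^{-c\alpha^2t}$. On the same event, some earlier round $t\le C\alpha^{-2}\log(1/\alpha)$ has $\operatorname{dist}(B_t,B_*)\le\alpha^{2/3}$.*

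**One client learns and then forgets.** Case (b) includes ordinary FedAvg with $m=1$ and any $\tau\ge3$, started from the scaled orthonormal initialization of [1]. The conditions on the clients hold with high probability for a large population of independent standard Gaussian heads. The warm starts in (a) also meet the initial conditions of Theorem 1, after enlarging $[x_-,x_+]$ to contain $x_*$. The threshold is therefore sharp for the principal angle distance itself. For serial Reptile it lies at $\eta=1-1/\tau$.

**Scope.** Unlike [1], we give no explicit bound on the admissible $\alpha$. The horizons are very long but finite, and the time $\alpha^{-4}$ is not optimized. At equality, and for strongly anisotropic clients beyond the threshold, we prove only Proposition 1.

## 4 Intuitions and Proof Sketch

Rescale by
$$U=\sqrt\alpha B,\quad v=\sqrt\alpha w,\quad y_i=\alpha w_{*,i},\quad S=B_*^\top U,\quad N=B_{*,\perp}^\top U,\quad A=U^\top U .$$
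A local step becomes
$$S\leftarrow S+(y_i-Sv)v^\top,\qquad N\leftarrow N(I-vv^\top),\qquad v\leftarrow v+u,\quad u=S^\top y_i-Av .\tag2$$
Here $\operatorname{dist}(B,B_*)=\|NA^{-1/2}\|$. The error part $N$ only contracts, so the outcome depends on whether $S$ survives.

**Gradient steps shrink and averaging enlarges.** A local step changes the imbalance $D=A-vv^\top$ by exactly $|B_*y_i-Uv|^2vv^\top-uu^\top$. Let $\Delta_i=\sum_su_{i,s}$ be client $i$'s head displacement and $\bar\Delta$ its cohort mean. Since $D$ is quadratic in the parameters, expanding the server update gives
$$D_{t+1}-D_t=\frac\eta m\sum_{i\in\mathcal I_t}\Big(\Delta_i\Delta_i^\top-\sum_su_{i,s}u_{i,s}^\top\Big)-\eta^2\bar\Delta\bar\Delta^\top+O\big(\max|B_*y_i-Uv|^2|v|^2\big),\tag3$$
with the maximum over the local iterates. For $\eta=1$, the main term is the cohort covariance of the heads minus the squared steps. A cohort of one has no covariance.

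**The threshold.** When $A$ is small, a client's $\tau$ steps are nearly equal. The mean of (3) is then approximately
$$\eta\tau^2\,(1-1/\tau-\eta\nu)\,\alpha^2S^\top\Sigma S .$$
If the coefficient is positive, $S$ cannot vanish, and head diversity drives $N$ to zero.

**Why the angle reverses.** If the coefficient is negative, $S$ and $N$ both decay, with $N$ faster at first. Eventually one direction suffices to fit $\bar w$, and the head stops turning. By (2), $N$ then freezes on $v^\perp$, while $S$ continues to decay there. Appendix A makes these steps rigorous.

## A Proofs of the Main Results

The column space of $N_t$ stays inside that of $N_0$, so we may assume $d\le2k$.

### A.1 Proof of Theorem 1 and Proposition 1

**Lemma 1.** *If $1/\tau+\eta\nu<1$, there is $x_*\in J\cap(0,1)$ such that $\psi>0$ on $(0,x_*)$ and $\psi<0$ on $(x_*,\bar x)$. Otherwise $\psi<0$ on $J$.*

*Proof.* For $1-x=e^{-2\vartheta}$ we have $\chi=1-\tanh\vartheta/\tanh\tau\vartheta$. This decreases strictly from $1-1/\tau$ to $0$, because $\sinh2\tau\vartheta>\tau\sinh2\vartheta$. The factor $2-(1-\nu)r$ is positive and nonincreasing on $J\cap(0,1)$. So $\psi$ decreases strictly there, starting from $\psi(0)=2(1-1/\tau-\eta\nu)$.

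Also $\chi=2(\varphi_\tau-1)/((2-x)\varphi_\tau)$. On $[1,3/2]$ we have $1/2\le\varphi_s\le1$ for $s\ge1$, so $\psi<0$ on $J\cap[1,3/2]$. If instead $\bar x\le1$, then $r(\bar x)=2$, $\eta\ge2$ and $\psi(\bar x)=2\nu(\chi(\bar x)-\eta)<0$. This proves the claim, and substituting the formula for $\chi$ verifies (1). ∎

By (2), $N_{t+1}=N_tH_t$, where $H_t=(1-\eta)I+\frac\eta m\sum_i\prod_s(I-v_{i,s}v_{i,s}^\top)$.

**Lemma 2.** *Suppose all local heads in round $t$ satisfy $|v_{i,s}|^2\le\bar h\le1/(1+\eta\tau)$. For $n\in\mathbb R^k$, put $n_{i,0}=n$ and $n_{i,s+1}=(I-v_{i,s}v_{i,s}^\top)n_{i,s}$. Then*
$$|H_t^\top n|^2\le|n|^2-\big(2-(1+\eta\tau)\bar h\big)\frac\eta m\sum_{i,s}(v_{i,s}^\top n_{i,s})^2 .$$
*In particular $\|H_t\|\le1$. Moreover, $|H_tz-z|\le\eta\tau\max_{i,s}|v_{i,s}||v_{i,s}^\top z|$ for every $z$.*

*Proof.* Let $Q_i=\sum_s(v_{i,s}^\top n_{i,s})^2$. Then $|n_{i,\tau}|^2\le|n|^2-(2-\bar h)Q_i$ and $|n_{i,\tau}-n|^2\le\tau\bar hQ_i$. Insert these into
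$$|n+\eta(n_{i,\tau}-n)|^2=|n|^2+\eta(|n_{i,\tau}|^2-|n|^2)+\eta(\eta-1)|n_{i,\tau}-n|^2$$
and average over $i$ using convexity. The last claim follows by telescoping each product of contractions. ∎

Freeze $U$ with $\operatorname{spec}A\subset J$. Let $\tilde v$ have the stationary law of the contracting recursion
$$\tilde v\leftarrow(I-r(A))\tilde v+\eta\varphi_\tau(A)S^\top\bar w_{\mathcal I}.\tag4$$
For an independent uniform client $i$, put $\tilde v_s=\tilde v+\varphi_s(A)(S^\top w_{*,i}-A\tilde v)$. The *averaged flow* is the smooth ODE
$$\dot U=\eta\sum_{s<\tau}\mathbb E[B_*w_{*,i}\tilde v_s^\top]-U\Omega,\qquad\dot{\mathcal H}=-\mathcal H\Omega,\qquad\Omega=\eta\sum_{s<\tau}\mathbb E[\tilde v_s\tilde v_s^\top],\tag5$$
with $\mathcal H(0)=I$. In particular, $\dot N=-N\Omega$.

**Lemma 3.** *We have $\Omega\succeq\frac18\eta\tau\mu^2\sigma_k^2(S)I$. If $z$ is a unit eigenvector of $A$ with eigenvalue $x$, then*
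$$z^\top\dot Az=\frac{\eta\varphi_\tau(x)^2}{2-r(x)}\,\psi(x)\;z^\top S^\top\Sigma Sz .\tag6$$

*Proof.* Given $\tilde v$, the covariance of $\tilde v_s$ is $\varphi_s(A)S^\top\Sigma S\varphi_s(A)$. Since $\varphi_s\ge1/2$ on $J$ for $s\ge1$, the first claim follows.

Put $\varsigma^2=z^\top S^\top\Sigma Sz$ and $u_s=z^\top(\tilde v_{s+1}-\tilde v_s)=(1-x)^su_0$. Then
$$z^\top\dot Az=2\eta\sum_s\mathbb E[u_s\,z^\top\tilde v_s]=\eta\big(2\varphi_\tau\mathbb E[u_0\,z^\top\tilde v]+\varphi_\tau^2\chi\,\mathbb Eu_0^2\big).$$
Stationarity in (4) gives $\mathbb Eu_0=0$ and $\operatorname{Var}(z^\top\tilde v)=\eta\varphi_\tau\nu\varsigma^2/(x(2-r))$. Hence
$$\mathbb E[u_0\,z^\top\tilde v]=-\frac{\eta\varphi_\tau\nu\varsigma^2}{2-r},\qquad\mathbb Eu_0^2=\varsigma^2\Big(1+\frac{\nu r}{2-r}\Big).$$
Substitution gives (6). ∎

The extreme eigenvalues of $A$ are Lipschitz in time, and almost everywhere their derivatives are given by (6) for a corresponding eigenvector.

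**Lemma 4.** *Fix a compact set $\mathcal K\subset\{U:\operatorname{spec}A\subset J\}$, numbers $\Theta,\epsilon'>0$, and a sufficiently large $C_0$. Suppose $|v_0|\le C_0\alpha$ and the flow (5) from $U_0$ stays in $\mathcal K$ until a time $\Theta'\le\Theta$. For small $\alpha$, with probability at least $1-e^{-c/\alpha^2}$, all $t\le\Theta'/\alpha^2$ satisfy $|v_t|\le C_0\alpha$ and*
$$\|U_t-U(\alpha^2t)\|+\|H_0\cdots H_{t-1}-\mathcal H(\alpha^2t)\|\le\epsilon' .$$

*Proof.* Stop when $U_t$ leaves a small compact neighborhood of $\mathcal K$, on which $\|I-r(A)\|\le1-c$. While $|v_t|\le C_0\alpha$, a round moves $U$ by $O(\alpha^2)$, and $v_t/\alpha$ follows (4) with error $O(\alpha^2)$. So the bound on $v_t$ persists.

Divide time into groups of $n$ rounds, with $n$ fixed. In each group, couple $v_t/\alpha$ to the stationary chain (4) frozen at the group's first round, using the same cohorts. After $j$ rounds they differ by $O((1-c)^j+n\alpha^2)$.

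The increment of $(U_t,H_0\cdots H_{t-1})$ over a group is $O(n\alpha^2)$. By the coupling, its conditional mean is $n\alpha^2$ times the field (5), up to $O(\alpha^2+n^2\alpha^4)$. Azuma's maximal inequality bounds the accumulated martingale by any prescribed constant, with failure probability $e^{-c/\alpha^2}$. The remaining errors sum to $O(1/n+n\alpha^2)$. Take $n$ large and apply Gronwall's inequality, which also shows that stopping does not occur. ∎

*Proof of Theorem 1.* Choose $0<\epsilon_1\le E/2$ with $I_1=[x_--\epsilon_1,x_++\epsilon_1]\subset J$, and let
$$\mathcal K=\{U:\operatorname{spec}A\subset I_1,\ \|N\|^2\le x_--E\}.$$
On $\mathcal K$ we have $S^\top S\succeq(E/2)I$, so $\Omega\succeq2c_1I$ with $c_1=\eta\tau\mu^2E/32$. By Lemmas 1 and 3, both extreme eigenvalues of $A$ move toward $x_*$, at a speed bounded below outside any neighborhood of $x_*$. Thus $\mathcal K$ is invariant under (5).

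Use epochs of $\lfloor1/(2c_1\alpha^2)\rfloor$ rounds. Over one epoch, uniformly on $\mathcal K$, the flow has three properties:

- It moves the spectrum into a fixed compact subset of the interior of $I_1$.
- It never increases $\|A-x_*I\|$, and either reduces it by a fixed amount or leaves it below $\epsilon/3$.
- It ends with $\|\mathcal H\|\le e^{-1}+o(1)$.

Apply Lemma 4 with a tolerance small relative to these margins. Since $\|N_t\|$ is nonincreasing by Lemma 2, FedAvg ends the epoch in $\mathcal K$, with $\|N\|$ multiplied by at most $e^{-1/2}$. After boundedly many epochs, $\|A_t-x_*I\|$ stays below $\epsilon$.

A union bound over epochs gives $\|N_t\|\le2e^{-c_1\alpha^2t}\|N_0\|$ on the stated horizon. Throughout, $\lambda_{\min}(A_t)>x_--E\ge\|N_0\|^2$, which gives the bound on the distance. ∎

*Proof of Proposition 1.* Run (5) until $\sigma_k^2(S)\le\epsilon/2$. Until then $\operatorname{spec}A\subset[\epsilon/2,x_+]$, and Lemmas 1 and 3 show that $\|A\|$ decreases at a speed bounded below. The stopping time is therefore bounded, and Lemma 4 applies. ∎

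### A.2 Proof of Theorem 2

**Conventions.** Fix a small absolute constant $a>0$, then a small $\delta$ depending on $k,\tau,\eta,\nu$. Assume $\delta_*\le\delta$ and let $\alpha\to0$. Constants in $O(\delta)$ and $O(\sqrt\delta)$ depend only on $k,\tau,\eta,\nu$. The notation $\tilde O$ hides a factor $C\alpha^{-ja}$, with $j$ an absolute constant.

"With high probability" means with conditional probability at least $1-\exp(-\alpha^{-a/2})$. All such estimates use Azuma's inequality entrywise. When a predictable bound on the increments is known only up to a stopping time or on an earlier good event, we set the increments to zero once it fails.

Write $\bar y=\alpha\bar w$ and $\xi_t=\alpha(\bar w_{\mathcal I_t}-\bar w)$. A *block at scale* $x\in[\alpha^{1+a},\delta]$ consists of $\ell$ rounds, where
$$\Lambda=\alpha^{-1/10},\quad\ell=\lceil\Lambda/x\rceil,\quad\theta=\frac\alpha{\sqrt x},\quad b=\ell\alpha^2\mu^2,\quad\gamma=\tfrac12\eta\tau^2\Big(\eta\nu+\frac1\tau-1\Big)b .$$
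Thus $\theta=\tilde O(\sqrt\alpha)$ and $\gamma\asymp b\asymp\Lambda\theta^2$. Within a block, rounds are numbered from $0$, and state variables without an index refer to round $0$.

**Lemma 5.** *Let $R$ be symmetric with spectrum in $[c\alpha^ax,1]$. Suppose*
$$\zeta_{t+1}=(I-R)\zeta_t+\mathsf m_t+\varepsilon_t,$$
*where $\zeta_0=\tilde O(1)$, $|\varepsilon_t|\le\alpha^{1/50}x$, and the $\mathsf m_t$ are martingale differences with $|\mathsf m_t|\le C\sqrt x$. With high probability, $|\zeta_t-(I-R)^t\zeta_0|\le\alpha^{-a}$ for $t\le\ell$, $\sum_{t<\ell}\zeta_t=o(\ell)$, and $\Pi=\sum_{t<\ell}\zeta_t\zeta_t^\top$ satisfies*
$$R\Pi+\Pi R-R\Pi R=\sum_{t<\ell}\mathbb E_t[\mathsf m_t\mathsf m_t^\top]+\tilde O(\alpha^{1/50}\Lambda).$$

*Proof.* Unroll the recursion. The squared bounds on the weighted martingale increments sum to $O(\alpha^{-a})$, and the errors contribute $O(\alpha^{1/50-a})$. This gives the first claim.

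For the others, sum the recursion and its outer square over the block. In both sums, the boundary terms are $\tilde O(1)$, the martingale terms are $\tilde O(\sqrt{\ell x})=\tilde O(\Lambda^{1/2})$, and the terms involving $\varepsilon_t$ are $\tilde O(\alpha^{1/50}\Lambda)$. The first sum bounds $R\sum\zeta_t$, and the second is the displayed identity. ∎

Note that $\|(I-R)^\ell\|$ is smaller than every power of $\alpha$. The next lemma describes the phase in which the subspace is still being learned. Put $\bar v(U)=A^{-1}S^\top\bar y$ and $\kappa=\eta\nu/(\eta\nu+1/\tau-1)$.

**Lemma 6.** *Suppose $x=\|A\|\in[\alpha^{3/4},\delta]$, $\lambda_{\min}(A)\ge\alpha^ax$, $\|N\|^2\le\delta\lambda_{\min}(A)$ and $|v-\bar v(U)|\le3\alpha^{1-a}$. With high probability, all heads in the block are $\tilde O(\theta)$, the last hypothesis holds again at round $\ell$, and*
$$D_\ell=D-2\gamma A^{1/2}(I+O(\delta))A^{1/2},\qquad\|N_\ell\|^2\le\big(1-2\kappa\gamma(1-O(\sqrt\delta))\big)\|N\|^2 .$$

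*Proof.* **The head.** Put $\zeta_t=v_t-\bar v(U_0)$, and stop if $|\zeta_t|>5\alpha^{1-a}$. Until then, heads are $\tilde O(\theta)$, residuals are $\tilde O(\alpha)$, and $U$ moves in total by $\tilde O(\ell\alpha\theta)\le\alpha^{1/3}\sqrt x$. Since $\ell\alpha^2\theta\le2\alpha^{1+1/40}x$, the head increments are
$$u_{t,i,s}=(I-A)^s\big(S^\top(y_i-\bar y)-A\zeta_t\big)+\tilde O(\alpha^{1+1/40}x).\tag7$$
Lemma 5 applies to $\zeta_t/\alpha$, with $R=r(A)$ and $\mathsf m_t=\eta\varphi_\tau(A)S^\top\xi_t/\alpha$. So stopping does not occur and $|\zeta_\ell|\le2\alpha^{1-a}$. Also $\bar v(U_\ell)-\bar v(U_0)=\tilde O(\ell\alpha^2\theta/x)=o(\alpha)$, which restores the last hypothesis.

The hypotheses give $S^\top\Sigma S=\mu^2A^{1/2}(I+O(\delta))A^{1/2}$. The right side of the identity in Lemma 5 is therefore $\ell\eta\tau\nu\mu^2R^{1/2}(I+O(\delta))R^{1/2}$. Its solution operator $Y\mapsto\sum_{j\ge0}(I-R)^jY(I-R)^j$ preserves the semidefinite order. Hence
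$$\sum_t\zeta_t\zeta_t^\top=\tfrac12\eta\tau\nu b\,(I+O(\delta)),\qquad\sum_t\zeta_t=o(\ell\alpha).\tag8$$

**The imbalance.** Insert (7) into (3), sum over the block, and replace the main terms by their conditional means. The remainders and martingale terms total $\tilde O(\alpha^{1/40}bx)=o(b\lambda_{\min}(A))$. The terms quadratic in $y_i-\bar y$ give
$$bA^{1/2}\big((\eta\tau^2-\eta\tau-\eta^2\tau^2\nu)I+O(\delta)\big)A^{1/2}.$$
The cross terms have mean zero. By (8), the terms quadratic in $\zeta_t$ give $A^{1/2}O(\delta b)A^{1/2}$. This proves the formula for $D_\ell$. The same estimates give $\frac1m\sum_{t,i,s}|u_{t,i,s}|^2=O(\delta b)$.

**The error part.** Fix a unit vector $z$, and let $n_t=N_t^\top z$ and $Q=\frac1m\sum_{t,i,s}(v_{t,i,s}^\top n_{t,i,s})^2$. Lemma 2 gives $|n_\ell|^2\le|n_0|^2-(2-o(1))\eta Q$.

By Cauchy–Schwarz, $|n_{t,i,s}-n_0|=\tilde O(\theta\sqrt{\ell Q})$. Replacing every $n_{t,i,s}$ by $n_0$ thus changes $\sqrt Q$ by $\tilde O(\ell\theta^2\sqrt Q)=o(\sqrt Q)$. Replacing $v_{t,i,s}$ by $v_t$ then changes it by $O(\sqrt{\delta b})|n_0|$.

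A second moment dominates a variance, so (8) gives $\sum_t(v_t^\top n_0)^2\ge\frac12\eta\tau\nu b(1-O(\delta))|n_0|^2$. Therefore
$$2\eta Q\ge\eta^2\tau^2\nu b\,(1-O(\sqrt\delta))|n_0|^2$$
uniformly in $z$. Finally, $\eta^2\tau^2\nu b=2\kappa\gamma$. ∎

At smaller scales the two layers must be treated together. Define
$$Z=\begin{pmatrix}S\\v^\top\end{pmatrix},\qquad ZZ^\top=\begin{pmatrix}X&p\\p^\top&h\end{pmatrix},\qquad K=X+hI,\qquad\rho=p-\bar y,$$
$$L(z)=\begin{pmatrix}0&z\\z^\top&0\end{pmatrix},\qquad\langle F\rangle=\begin{pmatrix}F&0\\0&\operatorname{tr}F\end{pmatrix}.$$
Then $L(z)L(z')=\langle zz'^\top\rangle$. For small $z,F,Y$, multiplying $Z$ on the left by $I+L(z)+\langle F\rangle+Y$ changes $p$ by
$$Kz+(F+\operatorname{tr}F\cdot I)p+O\big(\|K\|(|z|^2+\|F\|^2+\|Y\|)\big).\tag9$$

We remove the fast fluctuation $\rho$ and normalize by setting
$$\hat Z=|\bar y|^{-1/2}\big(I-L(K^{-1}\rho)\big)Z .$$
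Hats denote the quantities associated with $\hat Z$, and $\hat y=\bar y/|\bar y|$. Direct multiplication gives $|\bar y|\hat p=\bar y+(K^{-1}\rho)(K^{-1}\rho)^\top p$.

Call a round *regular* if
$$x:=\|K\|\in[\alpha^{1+a},\delta],\qquad\lambda_{\min}(K)\ge\alpha^ax,\qquad|\rho|\le4\alpha^{1-a}\sqrt x,\qquad\|N\|\le\alpha^{1.1}.$$
At such a round, $K^{-1}\rho=\tilde O(\theta)$ and $\hat p=\hat y+o(1)$.

With $e=y_i-Sv$, a local step multiplies $Z$ by $I+L(e)$ and subtracts $N^\top Nv$ from the head. Suppose $p=\tilde O(\alpha)$, $\|K\|\le2\delta$ and $\|N\|\le\alpha^{1.1}$. The step then changes $K$ by $\tilde O(\alpha^2)$ and replaces $e$ by $(I-K)e-(p^\top e)e+O(\alpha^{2.2})$. Multiplying out the $\tau$ steps gives
$$Z_{t+1}=W_tZ_t+E_t,\qquad W_t=I+L(g_t)+\langle F_t\rangle+\tilde O(\alpha^{2.2}),\tag{10}$$
where
$$g_t=\eta\varphi_\tau(K_t)(\xi_t-\rho_t),\qquad F_t=\frac\eta m\sum_{i\in\mathcal I_t}\sum_{0\le j<s<\tau}(I-K_t)^s(y_i-p_t)(y_i-p_t)^\top(I-K_t)^j,$$
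$$\|E_t\|\le C\alpha^{1.1}\max_{i,s}|N_{t,i,s}v_{t,i,s}|\le C\alpha^{2.2}\|Z_t\| .$$

**Lemma 7.** *Start a block at a regular round, and let $\mathcal W_t=W_{t-1}\cdots W_0$. With high probability, $\|\mathcal W_t-I\|\le\Lambda^2\theta$ throughout, $|\rho_\ell|\le2\alpha^{1-a}\sqrt x$, and*
$$\hat Z_\ell=\big(I+\gamma[L(\lambda)-\langle I\rangle+O(\delta)]\big)\hat Z+\mathcal E,\qquad\lambda=\hat K^{-1}\big((k+1)\hat p+O(\delta)\big),\tag{11}$$
*where $\|\mathcal E\|\le C\alpha^{-1/2}\sum_t\|E_t\|\le C\gamma\alpha^{0.2}\|\hat Z\|$.*

*Proof.* **A priori bounds.** Stop if $\|\mathcal W_t-I\|>\Lambda^2\theta$ or $|\rho_t|>6\alpha^{-a}\theta x$. Until then, Lemma 2 keeps $\|N_t\|\le\alpha^{1.1}$, the expansion (10) is valid, and
$$\|Z_t-\mathcal W_tZ\|\le2\sum_{j<t}\|E_j\|\le\theta^2\sqrt x,\qquad\|K_t-K\|\le C\Lambda^2\theta x .$$
With $R=r(K)$, equations (9) and (10) give
$$\rho_{t+1}=(I-R)\rho_t+r(K_t)\xi_t+\tilde O(\Lambda^2\theta^2x^2).$$
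Lemma 5, applied to $\rho_t/(\theta x)$, rules out the second stopping condition and bounds $\rho_\ell$.

**The product.** For predictable matrices with $\|Y_j\|\le Y$, splitting $g_j$ into its $\xi_j$ and $\rho_j$ parts gives, with high probability,
$$\sum_{j<t}L(g_j)Y_j=\tilde O\big((\alpha\sqrt\ell+\ell\theta x)Y\big)=\tilde O(\Lambda\theta Y).$$
Also $\sum\|F_j\|=\tilde O(\Lambda\theta^2)$ and $\ell\alpha^{2.2}\le\theta^2$. Put $z_t=\sum_{j<t}g_j$. In the identity $\mathcal W_t-I=\sum_{j<t}(W_j-I)\mathcal W_j$, use the estimate successively with $Y_j=\mathcal W_j$, with $Y_j=\mathcal W_j-I$, and with $Y_j=\mathcal W_j-I-L(z_j)$.

The first use gives $\mathcal W_t-I=\tilde O(\Lambda\theta)$, which rules out stopping. The other two, together with $\Lambda^3\theta\le1$, give
$$\mathcal W_t=I+L(z_t)+\tilde O(\Lambda^2\theta^2),\qquad\mathcal W_\ell=I+L(z_\ell)+\langle\mathcal F\rangle+\tilde O(\theta^2),\tag{12}$$
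where $\mathcal F=\sum_{t<\ell}(g_tz_t^\top+F_t)$.

**Evaluating $\mathcal F$.** Put $\zeta_t=K^{-1}\rho_0+z_t$. By (9) and (12), $\rho_t=K\zeta_t+\tilde O(\Lambda^2\theta^2x)$. Hence $\zeta_t$ and $z_t$ are $\tilde O(\theta)$, and
$$\zeta_{t+1}-\zeta_t=g_t=-R\zeta_t+\eta\varphi_\tau(K_t)\xi_t+\tilde O(\Lambda^2\theta^2x).$$
Let $\Pi=\sum\zeta_t\zeta_t^\top$. Azuma's inequality gives $\sum g_tz_t^\top=-R\Pi+\tilde O(\Lambda^{1/2}\theta^2)$. Lemma 5, applied to $\zeta_t/\theta$, gives
$$R\Pi+\Pi R-R\Pi R=\eta^2\tau^2\nu b\,(I+O(\delta)).$$
Work in an eigenbasis of $R$, with eigenvalues $r_i$. The $(i,j)$ entry of $R\Pi$ is that of the right side multiplied by $r_i/(r_i+r_j-r_ir_j)$. This multiplier lies in $(0,1]$ and equals $\frac12+O(\delta)$ on the diagonal. So
$$R\Pi=\tfrac12\eta^2\tau^2\nu b\,(I+O(\delta)).$$
It follows that $\sum|\rho_t|^2\le2\operatorname{tr}(K\Pi K)+o(b)=O(\delta b)$. Taking conditional means and applying Azuma again gives $\sum F_t=\eta\binom\tau2b\,(I+O(\delta))$. Therefore $\mathcal F=-\gamma(I+O(\delta))$.

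**Removing the fluctuation.** Applying (9) to $\mathcal W_\ell$ now yields
$$z_\ell-K^{-1}(\rho_\ell-\rho_0)=-K^{-1}(\mathcal F+\operatorname{tr}\mathcal F\cdot I)\bar y+\tilde O(\theta^2).$$
Since $\mathcal W_\ell-I=\tilde O(\theta)$, we also have $K_\ell^{-1}\rho_\ell=K^{-1}\rho_\ell+\tilde O(\theta^2)$. Consequently,
$$\big(I-L(K_\ell^{-1}\rho_\ell)\big)\,\mathcal W_\ell\,\big(I-L(K^{-1}\rho_0)\big)^{-1}=I-L\big(K^{-1}(\mathcal F+\operatorname{tr}\mathcal F\cdot I)\bar y\big)+\langle\mathcal F\rangle+o(\gamma).$$
Replacing $|\bar y|K^{-1}$ by $\hat K^{-1}$ costs $\tilde O(\gamma\theta)$, and $\hat p=\hat y+o(1)$. This proves (11). ∎

*Proof of Theorem 2.* We work on the event that every application of Lemmas 4, 6 and 7 succeeds. A union bound covers $\exp(\alpha^{-c})$ rounds.

**Step 1: reaching a regular round.** We find a regular round $t_1\le C\alpha^{-2}\log(1/\alpha)$ with
$$\|Z\|_F^2\le\delta/2,\qquad\lambda_{\min}(X)\ge\alpha^{4/5},\qquad\operatorname{cond}(X)\le C\alpha^{-O(\delta)}.\tag{13}$$
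At that round, $\operatorname{dist}(B_{t_1},B_*)\le\alpha^{1.1-0.4}\le\alpha^{2/3}$.

In case (a), $\|N_t\|=O(\alpha^2)$. By (6), the flow brings $\|A\|$ below $\delta/(8k)$ in bounded time, while $\lambda_{\min}(A)$ decays at most exponentially. Lemma 4 gives (13) and regularity.

In case (b), first consider (5) with $\bar w=0$ and $\Sigma=I$. The matrices $S^\top S$ and $N^\top N$ initially sum to $x_0I$, so they are diagonal in a common basis. They remain so, because $\Omega$ is then diagonal and $\dot S=S(\eta\sum_{s<\tau}\varphi_s(A)-\Omega)$. In each coordinate, the ratio of the singular value of $N$ to that of $S$ decays at exponential rate at least $\eta$. By (6), all eigenvalues of $A$ tend to zero with the same limiting logarithmic derivative $\eta\tau^2\psi(0)/2$. Hence $\|A\|\to0$ and $\|N\|^2/\lambda_{\min}(A)\to0$.

The initial conditions form a compact set. After rescaling time by $\mu^2$, the flow depends continuously on $(\bar w/\mu,\Sigma/\mu^2)$ and on no other feature of the heads. For small $\delta_*$, Lemma 4 therefore brings FedAvg in $O(\alpha^{-2})$ rounds to
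$$cI\preceq A\preceq\tfrac\delta2I,\qquad\|N\|^2\le\tfrac\delta2\lambda_{\min}(A),\qquad v=O(\alpha).$$

Now iterate Lemma 6, under whose hypotheses $D=A^{1/2}(I+o(1))A^{1/2}$. Each block multiplies every eigenvalue of $D$ by $1-2\gamma(1+O(\delta))$. Case (b) has $\kappa\ge3$, so $\|N\|^2/\lambda_{\min}(D)$ decreases. The hypotheses thus persist until $\|A\|$ first falls below $\alpha^{3/4}$, which takes $O(\alpha^{-2}\log(1/\alpha))$ rounds. At that point,
$$\operatorname{cond}(A)\le C\alpha^{-O(\delta)},\qquad\|N\|^2\le C\alpha^{9/4-O(\sqrt\delta)}\le\alpha^{2.2},$$
$$|\rho|\le\|S\|\,|v-\bar v(U)|+\|NA^{-1/2}\|^2|\bar y|\le4\alpha^{1-a}\|K\|^{1/2}.$$
This gives (13) and regularity.

**Step 2: descent to $\|Z\|^2\asymp\alpha$.** Iterate Lemma 7 from $t_1$. The inequality $\sqrt x/(x+h)\le1/(2\sqrt h)$, applied to the singular values of $\hat S$, shows that $|\hat K^{-1}\hat p|\le1/2$. So $|\lambda^\top\hat p|\le(k+2)/2$. Since $\lambda=\tilde O(1)$, equation (11) gives
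$$\|\hat Z_\ell\|_F^2\le(1-\gamma)\|\hat Z\|_F^2+2(k+2)\gamma .\tag{14}$$

We check that every subsequent block starts at a regular round. The scale bounds follow from (13), (14) and $\|\hat K\|\ge2|\hat p|$. The bounds on $\rho$ and $N$ follow from Lemmas 7 and 2.

For the condition number, first suppose $\lambda_{\min}(\hat X)\ge1/\delta$. Using $\hat v^\top=\hat p^\top\hat X^{-1}\hat S$, equation (11) gives $\hat S_\ell=(I-\gamma(I+O(\delta)))\hat S$. This stage ends when $\sum\gamma=O(\log(1/\alpha))$, and $\operatorname{cond}(\hat X)\le C\alpha^{-O(\delta)}$ throughout it. At its end, and afterwards by (14), $\|\hat Z\|_F^2\le C\alpha^{-O(\delta)}$. Because $\lambda_{\min}(\hat K)\ge\hat h\ge|\hat p|^2/\|\hat X\|$, we always have $\operatorname{cond}(\hat K)\le C\alpha^{-O(\delta)}$. This suffices for small $\delta$.

By (14), from some round $t_2\le C\alpha^{-2}\log(1/\alpha)$ onward, every block starts with
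$$\|\hat Z\|_F^2\le2k+5,\qquad\hat h\ge1/(2k+6).\tag{15}$$
Then $|v_t|\asymp\|Z_t\|\asymp\sqrt\alpha$, $\ell\asymp\alpha^{-1.1}$ and $\gamma\asymp\alpha^{0.9}$. Steps 1 and 2 also show that every head since round $0$ satisfies $|v|^2\le\sqrt\alpha$.

**Step 3: the signal collapses to rank one.** Let $\Gamma=I-(1-\epsilon_2)\hat y\hat y^\top$ for a small $\epsilon_2=\epsilon_2(k)>0$, and set
$$V(Z)=\min_{f\in\mathbb R^k}\|\Gamma(S-fv^\top)\|_F .$$
The minimizer is $f=p/h$. Near the set (15), $V$ is Lipschitz, vanishes at rank-one matrices, and is at least $\epsilon_2\sigma_2(Z)$. Hence $V\asymp\sigma_2$ there.

Let $\mathcal T$ be the matrix multiplying $\hat Z$ in (11), and put $f=\hat p/\hat h$. Choose $f'=f+O(\gamma)$ so that $\mathcal T\binom f1$ is proportional to $\binom{f'}1$. Then
$$(I,\,-f')\,\mathcal T\hat Z=\big(I-\gamma(I+f\lambda^\top+O(\delta))\big)(\hat S-f\hat v^\top).$$
Under (15), $\lambda=(k+1)\hat K^{-1}\hat y+O(\delta)$, so $\lambda^\top\hat y\ge-O(\delta)$. Moreover,
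$$\Gamma f\lambda^\top\Gamma^{-1}=\hat h^{-1}(\lambda^\top\hat y)\,\hat y\hat y^\top+O(\epsilon_2)+o(1).$$
Choosing $\epsilon_2$ and then $\delta$ small, we obtain
$$V(\hat Z_\ell)\le(1-\gamma/2)V(\hat Z)+C\|\mathcal E\| .\tag{16}$$

It remains to control the feedback $\mathcal E$ from $N$. In round $t$, define
$$q_t=v_t/|v_t|,\quad P_t=I-q_tq_t^\top,\quad\omega_t=\|S_tP_t\|/\sqrt\alpha,\quad\beta_t=|N_tq_t|,\quad\phi_t=\omega_t+\beta_t .$$
As above, $\omega_t\asymp\sigma_2(Z_t)/\sqrt\alpha$. Dropping the indices $t,i$, the local steps (2) satisfy
$$\|S_{s+1}P\|\le\|S_sP\|+C\alpha|Pv_s|,\qquad|Pv_{s+1}|\le|Pv_s|+C\alpha\|S_sP\|+\alpha^{1.1}|N_sv_s|,$$
$$N_{s+1}q=\big(1-(q^\top v_s)^2\big)N_sq-(q^\top v_s)N_sPv_s,\qquad(q^\top v_s)^2\asymp\alpha .$$
Induction on $s$ gives $|Pv_s|\le C\alpha^{3/2}\phi$ and $|N_sv_s|\le C\sqrt\alpha(\beta+\alpha^{2.1}\phi)$. After the server update,
$$|q_{t+1}-q_t|\le C\alpha\phi_t,\qquad\beta_{t+1}\le(1-c\alpha)\beta_t+C\alpha^{2.1}\omega_t,\qquad\frac{\|E_t\|}{\sqrt\alpha}\le C\alpha^{1.1}(\beta_t+\alpha^{2.1}\omega_t).\tag{17}$$

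Let $\omega_{\max}$ be the maximum of $\omega_t$ over a block. Then (17) gives
$$\beta_t\le(1-c\alpha)^t\beta_0+C\alpha^{1.1}\omega_{\max},\qquad\alpha^{-1/2}\sum_t\|E_t\|\le C(\alpha^{0.1}\beta_0+\alpha^{1.1}\omega_{\max}).$$
Since $\sigma_2(Z_t)\le2\sigma_2(Z_0)+2\sum\|E_j\|$, it follows that $\omega_{\max}\le C\phi_0$. Combining these bounds with (16) and $\alpha^{1.1}=o(\gamma)$ gives
$$V(\hat Z_\ell)+\beta_\ell\le(1-\gamma/3)\big(V(\hat Z_0)+\beta_0\big).$$
In the original numbering of rounds,
$$\phi_t\le Ce^{-c\alpha^2(t-t_2)}\qquad(t\ge t_2).\tag{18}$$

**Step 4: the error survives.** Let $t\ge t_3:=t_2+C_1\alpha^{-2}\log(1/\alpha)$, and let $z\perp v_t$ be a unit vector. For $t_3\le j<t$, the bounds of Step 3 give
$$|z^\top v_{j,i,s}|\le C\alpha^{3/2}\sum_{j'=j}^{t}\phi_{j'} .$$
By Lemma 2 and (18), $|H_jz-z|\le Ce^{-c\alpha^2(j-t_2)}$. For large $C_1$ these bounds sum to at most $1/2$. Since each $H_j$ is a contraction, telescoping gives $|H_{t_3}\cdots H_{t-1}z|\ge1/2$.

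Before round $t_3$, Lemma 2 gives $\sigma_k(H_j)\ge1-\eta\tau\sqrt\alpha$. Therefore
$$|N_tz|\ge\tfrac12\sigma_k(N_{t_3})\ge\tfrac12\exp\big(-1/\alpha-C\sqrt\alpha\,t_3\big)\ge\exp(-\alpha^{-7/4}).$$
Meanwhile $|S_tz|\le\sqrt\alpha\,\omega_t\le Ce^{-c\alpha^2(t-t_2)}$. For $t\ge\alpha^{-4}$, after decreasing $c$, we conclude that $|S_tz|\le e^{-c\alpha^2t}|N_tz|$. Every $H_j$ is invertible, so $N_t$ and hence $B_t$ have rank $k$. This proves the theorem. ∎
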